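\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\mP}{\mathcal P}
\newcommand{\mX}{\mathcal X}
\newcommand{\bd}{\boldsymbol\delta}
\newcommand{\Proj}{\operatorname{Proj}_{\mP}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddes}{{d_{\mathrm{des}}}}
\newcommand{\dpar}{{d_{\mathrm{par}}}}

\title{CSG: A short convergence proof for exact, empirical\\ and hybrid integration weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
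\maketitle

\begin{abstract}
The \emph{continuous stochastic gradient method} (CSG) builds its search
direction from all earlier gradient samples by means of nearest neighbor weights.
Pflug, Grieshammer, Uihlein and Stingl showed, for four types of weights, that
damped steps yield a subsequence converging to a stationary point, and that a
convergent run with undamped steps has a stationary limit. We give a short,
self-contained proof of this theorem. One deterministic inequality bounds the
gradient error for all four types of weights and in both step size regimes. The
only probabilistic limit theorem needed is the strong law of large numbers for
indicator variables. The proof requires no regularity of the sampling
distribution, and in the damped case it admits every non-summable null sequence
of step sizes.
\end{abstract}

\section{Introduction}
Many problems of optimization under uncertainty have the form
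\begin{equation}\label{eq:problem}
  \min_{\theta\in\mP}\quad J(\theta):=\int_{\mX} j(\theta,x)\,\mu(\mathrm dx),
\end{equation}
where $\mu$ is a probability measure. The stochastic gradient method \cite{RM}
uses each sample of $\nabla_\theta j$ once. The \emph{continuous stochastic
gradient method} (CSG), introduced in \cite{PBGS}, stores the samples and
integrates their nearest neighbor interpolant. Pflug, Grieshammer, Uihlein and
Stingl \cite{PGUS} added three cheaper integration rules to the original one.
Their main result \cite[Theorem 4.11]{PGUS} establishes convergence for all four.

The proof in \cite{PGUS} rests on the estimate $\sum_n\tau_n\E[e_n]<\infty$, where
$\tau_n$ is the step size and $e_n$ the error in the search direction. This
requires a rate for $e_n$. The rate is derived from tail bounds over a growing
window of samples, a lower bound on the mass of small balls, and the Wasserstein
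rates of Fournier and Guillin \cite{FG}, see \cite[Lemma 4.4, Theorem 4.9]{PGUS}.
Three further results are imported from \cite{PBGS}.

The same authors later treated constant steps and line searches \cite{GPSU}. They
show there that $e_n\to0$ almost surely, without the condition on small balls
\cite[Lemma 4.6]{GPSU}. That analysis relies on almost sure density of the samples,
on weak convergence of a separate measure for each integration rule, and on the
metrization of weak convergence. More recently, rates for a modified method and
strongly convex objectives were obtained in \cite{GPU}, again using a growing
window and a condition on small balls.

In this note we prove \cite[Theorem 4.11]{PGUS} without any of these tools. Two
observations make this possible. First, the theorem needs only $\E[e_n]\to0$, with
no rate. For this it is enough to look at a window of \emph{fixed} length, over
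which the design eventually hardly moves. Second, all four rules assign to a point
a stored sample that is nearest up to a factor of three. The measures attached to
the hybrid rules therefore never have to be studied.

The comparison with recent samples and the use of the Wasserstein distance to
split the error are taken from \cite[Lemma 4.4, Theorem 4.7]{PGUS}. The other two
ingredients are classical and are proved below in a few lines each. One is the
convergence of empirical measures \cite{Var}, together with its consequence for
nearest neighbor distances (cf.\ \cite{CH}). The other is a descent estimate for
gradient steps with errors (cf.\ \cite{BT}), which we obtain by testing a
quadratic model along a segment, as in \cite{Nes}.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:alg} writes the
four variants of CSG in a common form. Section~\ref{sec:conv} contains the whole
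proof, which consists of three lemmas followed by Theorem~\ref{thm:main}.

\section{Problem setting and definitions}\label{sec:setting}
We begin with the design set $\mP$ and the parameter set $\mX$.

\begin{assumption}[Sets and samples]\label{ass:sets}
The set $\mP\subset\R^\ddes$ is nonempty, compact and convex, $\mX\subset\R^\dpar$
is open and bounded, and $\mu$ is a Borel probability measure on $\mX$. The samples
$X_1,X_2,\dots$ are independent with law $\mu$.
\end{assumption}

The additional lower bound on the mass of small balls in
\cite[Assumption 2.7]{PGUS} is not imposed.

\begin{definition}[Norms]
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and
norm on $\R^\ddes$, and $\|\cdot\|$ for an arbitrary norm on $\R^\dpar$. The metric
$d$ on $\mP\times\mX$ is induced by an arbitrary norm on $\R^\ddes\times\R^\dpar$.
Rescaling $d$ does not change nearest neighbors, so we may assume
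\begin{equation}\label{eq:metric}
  d\big((\theta,x),(\theta',x')\big)\le|\theta-\theta'|+\|x-x'\|.
\end{equation}
\end{definition}

By equivalence of norms, the following condition on the gradient is that of
\cite[Assumption 2.6]{PGUS}.

\begin{assumption}[Regularity of the integrand]\label{ass:reg}
We have $j\in C^1(\mP\times\mX)$, the integral in \eqref{eq:problem} is finite, and
there are $C,L>0$ such that $\bd:=\nabla_\theta j$ satisfies
\[
  |\bd(z)|\le C,\qquad |\bd(z)-\bd(z')|\le L\,d(z,z')
  \qquad\text{for all }z,z'\in\mP\times\mX.
\]
\end{assumption}

Both assumptions are in force from now on. By dominated convergence,
$\nabla J(\theta)=\int\bd(\theta,\cdot)\dd\mu$. Hence $|\nabla J|\le C$, and
$\nabla J$ is $L$-Lipschitz by \eqref{eq:metric}. Integration along a segment gives
\begin{equation}\label{eq:smooth}
  J(\theta+s)-J(\theta)\le\langle\nabla J(\theta),s\rangle+\tfrac L2|s|^2
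  \qquad\text{whenever }\theta,\theta+s\in\mP.
\end{equation}

\section{The algorithm}\label{sec:alg}
Let $\Proj$ be the orthogonal projection onto $\mP$. It is $1$-Lipschitz, and for
$p\in\mP$ we have
\begin{equation}\label{eq:proj}
  p=\Proj(v)\quad\Longleftrightarrow\quad
  \langle v-p,u-p\rangle\le0\ \text{ for all }u\in\mP.
\end{equation}

\begin{definition}[CSG method]
Let $\theta_1\in\mP$ and step sizes $\tau_n>0$ be given. In iteration $n$, the
method evaluates $\bd$ at $z_n:=(\theta_n,X_n)$, computes weights
$\alpha_1,\dots,\alpha_n$ (which depend on $n$), and sets
\[
  \hat G_n:=\sum_{k=1}^n\alpha_k\bd(z_k),\qquad
  \theta_{n+1}:=\Proj\big(\theta_n-\tau_n\hat G_n\big).
\]
\end{definition}

\subsection{Calculating the weights}\label{sec:weights}
For $x\in\mX$, let $k_n(x)$ be the index $k\le n$ that minimizes
$d((\theta_n,x),z_k)$, and let $i_n(x)$ be the index $i\le n$ that minimizes
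$\|x-X_i\|$. Ties go to the smallest index. (Any measurable rule would do. Some
rule is implicit in the proof of \cite[Theorem 4.7]{PGUS}, and it makes the weights
sum to one.) Put $M_k:=\{k_n=k\}$, $\widetilde M_i:=\{i_n=i\}$ and
$\pi_n(x):=X_{i_n(x)}$. The four rules of \cite[Section 3.1]{PGUS} are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
rule & $\alpha_k$ & $\lambda_n$ & $T_n$\\ \hline
exact & $\lambda_n(M_k)$ & $\mu$ & $\mathrm{id}$\\
empirical & $\lambda_n(M_k)$ & empirical measure of $X_1,\dots,X_n$ & $\mathrm{id}$\\
exact hybrid & $\sum_i1_{M_k}(X_i)\lambda_n(\widetilde M_i)$ & $\mu$ & $\pi_n$\\
inexact hybrid & $\sum_i1_{M_k}(X_i)\lambda_n(\widetilde M_i)$ &
  empirical measure of $Y_1,\dots,Y_{\lfloor n^\beta\rfloor}$ & $\pi_n$
\end{tabular}
\end{center}

In the last row, $\beta\ge1$ and $Y_1,Y_2,\dots$ is a pool of independent samples
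with law $\mu$ that contains the $X_i$. The joint law of the two sequences will play
no role.

With the map $T_n$ from the last column, every row reads
$\alpha_k=\lambda_n(\{x:k_n(T_nx)=k\})$. Therefore
\begin{equation}\label{eq:common}
  \hat G_n=\int_\mX\bd\big(z_{k_n(T_nx)}\big)\,\lambda_n(\mathrm dx),
  \qquad\text{where}\quad \|x-T_nx\|\le\min_{i\le n}\|x-X_i\|.
\end{equation}
In particular $|\hat G_n|\le C$, and so
\begin{equation}\label{eq:step}
  |\theta_{n+1}-\theta_n|\le C\tau_n.
\end{equation}

\section{Convergence analysis}\label{sec:conv}
After recalling the notion of stationarity, we bound the error
\[
  e_n:=\big|\hat G_n-\nabla J(\theta_n)\big|
\]
and then insert the bound into a descent estimate.

\subsection{Optimality conditions and step sizes}
For $\theta\in\mP$ and $t\ge0$ let
\[
  r_t(\theta):=\Proj\big(\theta-t\nabla J(\theta)\big)-\theta.
\]
The map $r_t$ is continuous and $|r_t|\le Ct$. A point $\theta\in\mP$ is
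\emph{stationary} if $\langle\nabla J(\theta),u-\theta\rangle\ge0$ for all
$u\in\mP$. By \eqref{eq:proj}, this is equivalent to $r_t(\theta)=0$ for one $t>0$,
and also to $r_t(\theta)=0$ for all $t\ge0$.

We call the step sizes \emph{damped} if
\begin{equation}\label{eq:damped}
  \tau_n\to0\qquad\text{and}\qquad\sum_{n=1}^\infty\tau_n=\infty.
\end{equation}
The step sizes admitted by \cite[Assumption 4.2]{PGUS} are damped, since they
eventually lie between positive multiples of $n^{-1}$ and $n^{-1/2}$.

\subsection{Error in the search direction}
Two quantities describe how well $\mu$ is represented by the samples.

\begin{definition}[Sampling errors]
For a probability measure $\lambda$ on $\mX$ and for $1\le m\le n$, set
\begin{gather*}
  W(\lambda):=\sup\Big\{\Big|\int f\dd\lambda-\int f\dd\mu\Big|\ :\
     f\colon\mX\to\R\text{ is $1$-Lipschitz}\Big\},\\
  \rho_{m,n}(x):=\min_{m\le i\le n}\|x-X_i\|,\qquad
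  R_{m,n}:=\int\rho_{m,n}\dd\mu.
\end{gather*}
\end{definition}

The number $W(\lambda)\le\diam\mX$ is the Wasserstein distance from $\lambda$ to
$\mu$, but only the formula above will be used. Since $\rho_{m,n}$ is $1$-Lipschitz
and vanishes at $X_m,\dots,X_n$,
\begin{equation}\label{eq:RW}
  R_{m,n}\le W(\text{empirical measure of }X_m,\dots,X_n).
\end{equation}

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let $\mu_N$ be the empirical measure of the first $N$ terms of an independent
sequence with law $\mu$. Then $W(\mu_N)\to0$ almost surely, and
$w_N:=\E[W(\mu_N)]\to0$.
\end{lemma}

\begin{proof}
Partition $\mX$ into finitely many nonempty Borel sets $A_l$ of diameter at most
$\varepsilon$, and pick $a_l\in A_l$. In the definition of $W$ we may subtract a
constant from $f$ and assume $|f|\le\diam\mX$. Replacing $f$ by $f(a_l)$ on each
$A_l$ shows that
\[
  W(\mu_N)\le2\varepsilon+\diam\mX\cdot\sum_l|\mu_N(A_l)-\mu(A_l)|.
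\]
By the strong law of large numbers, the sum tends to $0$ almost surely. Letting
$\varepsilon\to0$ along a sequence gives the first claim. The second follows by
dominated convergence, as $W(\mu_N)$ is a bounded Lipschitz function of the samples.
\end{proof}

The next inequality is the only place where the nearest neighbor structure enters.
It holds for every realization of the samples.

\begin{lemma}[Window inequality]\label{lem:window}
For each of the four rules and all $1\le m\le n$,
\[
  e_n\le L\Big(\max_{m\le i\le n}|\theta_n-\theta_i|+3R_{m,n}+4W(\lambda_n)\Big).
\]
\end{lemma}

\begin{proof}
Fix $x\in\mX$, and put $y:=T_nx$ and $k:=k_n(y)$. Choose $i\in\{m,\dots,n\}$ with
$\|x-X_i\|=\rho_{m,n}(x)$. By \eqref{eq:common}, $\|x-y\|\le\rho_{m,n}(x)$ and thus
$\|y-X_i\|\le2\rho_{m,n}(x)$. Since $z_k$ is at least as close to $(\theta_n,y)$ as
$z_i$ is, the triangle inequality and \eqref{eq:metric} give
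\[
  d\big((\theta_n,x),z_k\big)\le\|x-y\|+d\big((\theta_n,y),z_i\big)
  \le|\theta_n-\theta_i|+3\rho_{m,n}(x).
\]
As $\bd$ is $L$-Lipschitz, integration in $x$ and \eqref{eq:common} yield
\[
  \Big|\hat G_n-\int\bd(\theta_n,\cdot)\dd\lambda_n\Big|
  \le L\max_{m\le i\le n}|\theta_n-\theta_i|+3L\int\rho_{m,n}\dd\lambda_n.
\]
Now replace $\lambda_n$ by $\mu$ in both integrals. The one on the right changes by
at most $W(\lambda_n)$. The one on the left changes by at most $LW(\lambda_n)$,
because $\langle v,\bd(\theta_n,\cdot)\rangle$ is $L$-Lipschitz for every unit
vector $v$.
\end{proof}

\subsection{Convergence to stationary points}
It remains to measure the progress made in one step.

\begin{lemma}[Descent]\label{lem:descent}
If $t>0$ and $\tau_n\le\min\{t,1/L\}$, then
\[
  J(\theta_{n+1})-J(\theta_n)\le
  -\tau_n\Big(\frac{|r_t(\theta_n)|^2}{2t^2}-2Ce_n\Big).
\]
\end{lemma}

\begin{proof}
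Write $r:=r_t(\theta_n)$. Taking $u=\theta_n$ in \eqref{eq:proj} gives
$\langle\nabla J(\theta_n),r\rangle\le-|r|^2/t$. By the definition of the
projection, $s:=\theta_{n+1}-\theta_n$ minimizes
\[
  q(v):=\langle\hat G_n,v\rangle+\frac{|v|^2}{2\tau_n}
\]
over the convex set $\mP-\theta_n$. This set contains $0$ and $r$, hence also
$v:=(\tau_n/t)\,r$. Both $s$ and $v$ have norm at most $C\tau_n$. Using
\eqref{eq:smooth} and $L\le1/\tau_n$, we obtain
\begin{align*}
  J(\theta_{n+1})-J(\theta_n)
  &\le q(s)+C\tau_ne_n\ \le\ q(v)+C\tau_ne_n\\
  &\le\langle\nabla J(\theta_n),v\rangle+\frac{|v|^2}{2\tau_n}+2C\tau_ne_n
  \ \le\ -\frac{\tau_n|r|^2}{2t^2}+2C\tau_ne_n.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $(\theta_n)_{n\in\N}$ be the CSG iterates for any of the four rules of
Section~\ref{sec:weights}.
\begin{enumerate}
\item[\textnormal{(a)}] If the step sizes satisfy \eqref{eq:damped}, then
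\[
  \liminf_{n\to\infty}\E\Big[\big|\Proj\big(\theta_n-t\nabla J(\theta_n)\big)
  -\theta_n\big|^2\Big]=0\qquad\text{for all }t\ge0.
\]
Moreover, almost surely some subsequence of $(\theta_n)$ converges to a stationary
point.
\item[\textnormal{(b)}] Let $\tau_n\ge\tau>0$ for all $n$. Then, almost surely, the
following implication holds: if $\theta_n\to\theta^*$, then
\[
  \Proj\big(\theta^*-t\nabla J(\theta^*)\big)=\theta^*\qquad\text{for all }t\ge0.
\]
For exact and exact hybrid weights, the implication also holds for every sample
sequence that is dense in $\mX$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each rule, $\lambda_n$ is either $\mu$ or an empirical measure of at least $n$
samples. By Lemma~\ref{lem:lln}, $W(\lambda_n)\to0$ almost surely and in
expectation.

\smallskip
(a) Fix $\ell\in\N$ and apply Lemma~\ref{lem:window} to the last $\ell$ samples,
i.e., with $m=n-\ell+1$. By \eqref{eq:step} and \eqref{eq:RW},
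\[
  \E[e_n]\le L\Big(C\sum_{i=n-\ell+1}^{n-1}\tau_i+3w_\ell+4\E[W(\lambda_n)]\Big)
  \ \longrightarrow\ 3Lw_\ell\qquad(n\to\infty).
\]
Since $w_\ell\to0$ as $\ell\to\infty$, we conclude that $\E[e_n]\to0$.

The case $t=0$ is trivial. Suppose that $\liminf_n\E[|r_t(\theta_n)|^2]>0$ for some
$t>0$. Then Lemma~\ref{lem:descent} provides $c>0$ such that
\[
  \E[J(\theta_{n+1})]\le\E[J(\theta_n)]-c\tau_n\qquad\text{for all large }n.
\]
This is impossible, because $\sum_n\tau_n=\infty$ and $J$ is bounded on $\mP$. The
first claim follows. By Fatou's lemma, $\liminf_n|r_1(\theta_n)|=0$ almost surely.
As $\mP$ is compact and $r_1$ is continuous, a subsequence then converges to a zero
of $r_1$, which is a stationary point.

\smallskip
(b) Consider a realization for which
\begin{equation}\label{eq:good}
  \lim_{n\to\infty}W(\lambda_n)=0\qquad\text{and}\qquad
  \lim_{n\to\infty}R_{m,n}=0\quad\text{for every }m.
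\end{equation}
Almost every realization has this property, by Lemma~\ref{lem:lln} and
\eqref{eq:RW}. If $\lambda_n=\mu$, so does every dense one. Indeed, the tails of a
dense sequence in the open set $\mX$ are dense, so $\rho_{m,n}\to0$ pointwise and
boundedly.

Assume $\theta_n\to\theta^*$. Lemma~\ref{lem:window} and \eqref{eq:good} give
$\limsup_ne_n\le L\sup_{i\ge m}|\theta^*-\theta_i|$ for every $m$. Hence $e_n\to0$
and $\hat G_n\to\nabla J(\theta^*)$. For $u\in\mP$, \eqref{eq:proj} yields
\[
  \langle\hat G_n,u-\theta_{n+1}\rangle
  \ge\frac1{\tau_n}\langle\theta_n-\theta_{n+1},u-\theta_{n+1}\rangle
  \ge-\frac{\diam\mP}{\tau}\,|\theta_{n+1}-\theta_n|.
\]
In the limit, $\langle\nabla J(\theta^*),u-\theta^*\rangle\ge0$, so $\theta^*$ is
stationary.
\end{proof}

\begin{remark}[The null set in part (b)]
The second half of \cite[Theorem 4.11]{PGUS} assumes dense samples and does not
mention a null set. For the empirical and inexact hybrid rules it has to be read as
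an almost sure statement. Its proof in \cite{PGUS} uses the almost sure convergence
of the empirical measures, and density alone is not enough, as the following
example shows.

Take $\mP=[0,1]$, $\mX=(-2,1)$, $\mu$ uniform, $j(\theta,x)=\theta x$, $\theta_1=0$
and $\tau_n=1$. Let $x_4,x_8,\dots$ enumerate the rationals in $\mX$, and let the
other $x_i$ be distinct irrationals in $(\frac23,1)$. This sequence is dense, and
all its partial sums are positive. If $\theta_1=\dots=\theta_n=0$, the empirical
weights equal $1/n$, so $\hat G_n>0$ and $\theta_{n+1}=0$. Thus the iterates stay at
$0$, which is not stationary because $J'\equiv-\frac12$. The inexact hybrid rule with
$\beta=1$ produces the same iterates.
\end{remark}

\section{Conclusion and Outlook}
The main theorem of \cite{PGUS} follows from the window inequality, the law of large
numbers and a one-step descent estimate. For damped steps the window has a fixed
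length, and for a convergent run it has a fixed starting index. The condition on
small balls and the dimension-dependent bounds on the step size turn out to be
unnecessary.

The argument bypasses the summability estimate \cite[Theorem 4.9]{PGUS} and does not
reprove it. Nor does it replace the analysis of constant steps in \cite{GPSU}, where
convergence of the iterates is not assumed. On the other hand, the weights enter
only through \eqref{eq:common} and the convergence $W(\lambda_n)\to0$. The proof
therefore applies unchanged to further integration rules with these two properties,
for instance to rules based on deterministic quadrature measures $\lambda_n$.

\end{document}
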